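# Guaranteed-Cost LQ Control of Linear Time-Varying Systems from Noisy Data Ensembles: A Cube-Root Transition from a Single SDP to PSPACE-Hardness

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies finite-horizon linear quadratic (LQ) control of an unknown linear time-varying (LTV) system from a full-rank ensemble of input-state data. The equation errors in the data obey an energy bound at each of the $N$ time steps, and the cost must be guaranteed for every consistent system. Suppose that some causal state-feedback controller, possibly nonlinear and with memory, guarantees cost $J$ when the noise bound is enlarged by a factor $\rho\ge3$. We prove that a single semidefinite program (SDP) for linear gains, posed at the original noise bound, then has optimal guaranteed cost at most $e^{5N/\rho^3}J$. The bound is independent of the dimensions, the system and the conditioning of the data. In the worst case over ensembles of unrestricted dimension, it is essentially optimal in two senses. First, every linear controller can lose a factor of order $e^{cN/\rho^3}$. Second, for $\rho=N^\alpha$, approximating the optimal guaranteed cost within $\exp(N^\omega)$ is PSPACE-hard whenever $3\alpha+\omega<1$. In that range, digital controllers of polynomial size do not suffice unless the polynomial hierarchy collapses. The positive result extends to sample-wise noise bounds, with an extra factor $O(\sqrt{\log l})$ in $\rho$ for $l$ experiments.

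## 1. Introduction

Noisy data are explained by many systems, and a controller with guarantees has to work for all of them. Such controllers are usually computed from data-dependent linear matrix inequalities (LMIs) [2]. When the LMIs fail, either the data are too poor or the method is too restrictive. Data informativity [3] aims to distinguish these two situations.

For time-invariant systems with an energy bound on the noise, the matrix S-lemma gives LMIs that are necessary and sufficient for a linear gain with a common quadratic certificate [4]. For sample-wise bounds, sufficient LMIs are available [5, 6]. For LTV systems, sufficient conditions based on noisy ensembles are derived in [7], and an adaptive min-max scheme is proposed in [8]. Vahedi Noori and Babazadeh [1] obtain the optimal LQ gains from $n+m$ noise-free experiments by one SDP in the Q-function matrices. They leave open both a robust version of this design and an informativity theory for LTV systems.

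The difficulty is that the data leave a separate real uncertainty at every time step, so the min-max Q-functions are not quadratic. The approximate S-lemma of [9] does not apply, because all $N$ uncertainty constraints are indefinite. It is known that the circle criterion can be very conservative [10], that nonlinear feedback can outperform linear feedback under time-varying uncertainty [11], and that real robustness margins are NP-hard to approximate [12]. These results do not tell how much of the information in an ensemble an SDP can use, or whether another design could use more.

This paper answers both questions for full-rank data with an energy bound on the equation errors. The contributions are as follows.

(i) A robust counterpart of the SDP in [1] competes with all causal controllers. It loses at most a factor $e^{5N/\rho^3}$ in cost against controllers that tolerate a noise bound $\rho\ge3$ times larger (Theorem 2). Thus $\rho=O(N^{1/3})$ suffices for any fixed relative accuracy. Theorem 3 treats sample-wise bounds.

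(ii) In the worst case, the order $N/\rho^3$ cannot be improved by any linear controller, even with memory (Theorem 4).

(iii) Improving it by a power of $N$ is PSPACE-hard (Theorem 5). Unless the polynomial hierarchy collapses, such an improvement is also impossible with digital controllers of polynomial size, however they are found (Corollary 1).

The SDP is a standard S-procedure construction in the spirit of [4, 7]. The contribution lies in its converse and in the lower bounds. The energy argument of Section 4 is a Gaussian analogue of the spread-versus-second-moment argument for the overhang problem [13]. The random-walk amplifier of Section 5 is related to the cube-root threshold of the coin problem [14]. The hardness proof uses games against nature [15], the theorem IP = PSPACE [16], and the classical replacement of expectation by hedging [17].

Section 2 states the problem and Section 3 gives the SDP. Section 4 proves the converse, and Section 5 proves the lower bounds.

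**Notation:** The Euclidean norm is $|\cdot|$, the closed unit ball is $\mathbb B$, and $e_i$ is a coordinate vector. The pseudoinverse of $M$ is $M^\dagger$, and $f_+=\max(f,0)$. The cone of positive semidefinite $n\times n$ matrices is $\mathbb S^n_+$. The Laplacian is $\Delta$.

## 2. Problem setup

Consider the system
$$x(k+1)=M_kz(k),\qquad M_k=[A(k)\ \ B(k)],\qquad z(k)=\begin{bmatrix}x(k)\\u(k)\end{bmatrix}\in\mathbb R^{n+m},$$
with cost
$$J=x^T(N)\Lambda_Nx(N)+\sum_{k=0}^{N-1}z^T(k)\Lambda_kz(k).$$
Here $\Lambda_k=\gamma^k\operatorname{diag}(Q(k),R(k))$ and $\Lambda_N=\gamma^NQ_f$, with $Q(k),Q_f\succeq0$, $R(k)\succ0$ and $\gamma\in(0,1]$. The initial state lies in $\mathcal Z=Z^{1/2}\mathbb B$ for a given nonzero $Z\succeq0$. A rank-one $Z$ describes a single initial state, up to scaling.

The matrices $M_k$ are unknown. The states and inputs of $l$ experiments at time $k$ form the columns of $X_k$ and $U_k$, and
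$$X_{k+1}=M_kD_k+W_k,\qquad D_k=\begin{bmatrix}X_k\\U_k\end{bmatrix},\qquad W_kW_k^T\preceq\varepsilon^2I .$$
The matrices consistent with the data at noise level $\varepsilon$ form the set
$$\mathcal M_k(\varepsilon)=\{M:(X_{k+1}-MD_k)(X_{k+1}-MD_k)^T\preceq\varepsilon^2I\}.\tag{1}$$
Throughout, these sets are nonempty and, as in [1], $\operatorname{rank}D_k=n+m$. The sets are therefore compact. Noise affects only the recorded data, and the controller measures the state exactly.

A *controller* is any sequence of maps $u(k)=\pi_k(x(0),\dots,x(k))$. The best cost that the data can guarantee is
$$J^*(\varepsilon)=\inf_\pi\ \sup\{J:\ x(0)\in\mathcal Z,\ M_k\in\mathcal M_k(\varepsilon)\text{ for all }k\}.$$
In the terminology of [3], the data are informative for every cost bound above $J^*(\varepsilon)$ and for none below it. Restricting the infimum to linear controllers $u(k)=\sum_{j\le k}K(k,j)x(j)$ defines $J^{\rm lin}(\varepsilon)$.

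For a noise level $\varepsilon'$, let $V_N(x)=x^T\Lambda_Nx$ and
$$\mathcal Q_k(z)=z^T\Lambda_kz+\max_{M\in\mathcal M_k(\varepsilon')}V_{k+1}(Mz),\qquad V_k(x)=\min_u\mathcal Q_k(x,u).\tag{2}$$
Then $J^*(\varepsilon')=\max_{\mathcal Z}V_0$. Indeed, the minimizing inputs guarantee this cost. Conversely, against any controller, the successive maximizers in (2) form a consistent sequence with cost at least $V_0(x(0))$. By induction, $V_k$ and $\mathcal Q_k$ are convex, even and homogeneous of degree two.

## 3. SDP-based guaranteed-cost design

**Problem 1.** Data-based SDP with variables $t\in\mathbb R$, $Y_N\in\mathbb S^n_+$, and $S_k\in\mathbb S_+^{n+m}$, $\beta_k\ge0$ for $k=0,\dots,N-1$. With $Y_k$ denoting the upper left $n\times n$ block of $S_k$,
$$\text{maximize } t\quad\text{subject to}\quad Y_0\succeq tZ,\qquad\Lambda_N^{1/2}Y_N\Lambda_N^{1/2}\preceq I,$$
and, for every $k$,
$$\begin{bmatrix}Y_{k+1}-\beta_k\varepsilon^2I&0&0\\0&0&0\\0&0&I\end{bmatrix}+\beta_k\begin{bmatrix}-X_{k+1}\\D_k\\0\end{bmatrix}\begin{bmatrix}-X_{k+1}\\D_k\\0\end{bmatrix}^T\succeq\begin{bmatrix}0\\I\\\Lambda_k^{1/2}\end{bmatrix}S_k\begin{bmatrix}0\\I\\\Lambda_k^{1/2}\end{bmatrix}^T .$$

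The last LMI states that, for all $(\lambda,v,\eta)$ and with $\zeta=v+\Lambda_k^{1/2}\eta$,
$$\zeta^TS_k\zeta\le\lambda^TY_{k+1}\lambda+|\eta|^2+\beta_k\big(|D_k^Tv-X_{k+1}^T\lambda|^2-\varepsilon^2|\lambda|^2\big).\tag{3}$$
The supremum $t^*$ is positive (Appendix A). Put $J^{\rm sdp}(\varepsilon)=1/t^*$, with $1/\infty=0$.

**Theorem 1.** *Take a feasible point of Problem 1 with $t>0$, and let $S_{k,21}$ be the lower left block of $S_k$. The feedback $u(k)=K(k)x(k)$ with $K(k)=S_{k,21}Y_k^\dagger$ gives $J\le1/t$ for all consistent systems and all $x(0)\in\mathcal Z$. Hence*
$$J^*(\varepsilon)\le J^{\rm lin}(\varepsilon)\le J^{\rm sdp}(\varepsilon).$$

**Proof.** Let $L_k=[I\ \ K^T(k)]^T$. By the Schur complement, $S_k\succeq L_kY_kL_k^T$. Along a closed-loop trajectory, put $\eta_k=\Lambda_k^{1/2}z(k)$ and $\eta_N=\Lambda_N^{1/2}x(N)$, so that $J=\sum_{k=0}^N|\eta_k|^2$. Define
$$\lambda_N=\Lambda_N^{1/2}\eta_N,\qquad\lambda_k=L_k^T(M_k^T\lambda_{k+1}+\Lambda_k^{1/2}\eta_k).$$
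Then $\lambda_k^Tx(k)=\lambda_{k+1}^Tx(k+1)+|\eta_k|^2$, and so $\lambda_0^Tx(0)=J$.

For $\lambda=\lambda_{k+1}$ and $v=M_k^T\lambda$, the last term of (3) is nonpositive by (1). Therefore $\lambda_k^TY_k\lambda_k\le\lambda_{k+1}^TY_{k+1}\lambda_{k+1}+|\eta_k|^2$. Together with the terminal constraint, this gives $\lambda_0^TY_0\lambda_0\le J$. Hence $J^2\le\lambda_0^TZ\lambda_0\le J/t$. ∎

**Remark 1.** If $S_k\succ0$, then $G(k)=S_k^{-1}$ plays the role of the Q-function matrix in [1], and the gain has the same form $-G_{22}^{-1}(k)G_{12}^T(k)$.

## 4. Near-optimality among all controllers

**Theorem 2.** *Under the assumptions of Section 2, the following hold for every $\rho\ge3$.*

*(i) $J^{\rm sdp}(\varepsilon)\le e^{5N/\rho^3}J^*(\rho\varepsilon)$.*

*(ii) If Problem 1 is posed with the discount factor $\gamma e^{-4/\rho^3}$, while $J^*$ keeps the factor $\gamma$, then $J^{\rm sdp}(\varepsilon)\le2J^*(\rho\varepsilon)$ for every $N$.*

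For $\varepsilon=0$, letting $\rho\to\infty$ recovers exactness for noise-free data.

The proof turns a dual solution of Problem 1 into a Gaussian family of costate trajectories. At each stage, a thin set of these trajectories is inconsistent with the data even at level $\rho\varepsilon$. This set can have probability of order $1/\rho$, so a union bound would need $\rho$ of order $N$. We show instead that convex functions grow slowly under changes confined to thin sets.

### 4.1. Convex functions modified on thin sets

Let $\theta$ be a standard Gaussian vector in $\mathbb R^d$. Let $\mathcal C$ be the class of convex functions $F:\mathbb R^d\to\mathbb R$ with $F(c\theta)=c^2F(\theta)$ for all real $c$. Its members are nonnegative, and it is closed under sums and maxima.

Call a function $\varphi$ *$\kappa$-thin* if it is even, homogeneous of degree two, has a Lipschitz gradient, and satisfies
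$$\Delta\varphi\le-2\ \text{ almost everywhere},\qquad\mathbb E\varphi_+\le\kappa .$$
For a standard Gaussian scalar $g$, bounding the density by $1/\sqrt{2\pi}$ gives
$$\mathbb E(a^2-cg^2)_+\le\frac{4a^3}{3\sqrt{2\pi c}}\qquad(a\ge0,\ c>0).\tag{4}$$

**Lemma 1.** *Let $f_1,f_2$ be vector-valued linear functions of $\theta$ with $\mathbb E|f_2|^2>0$ and $\mathbb E|f_1|^2\le\rho^{-2}\mathbb E|f_2|^2$, where $\rho\ge3$. Then a positive multiple of $|f_1|^2-|f_2|^2$ is $\rho^{-3}$-thin.*

**Proof.** Choose the multiple $\varphi$ with $\mathbb E\varphi=-1$, so that $\Delta\varphi=-2$. Diagonalization gives $\varphi=a^2-b^2$, where $a^2$ and $b^2$ are nonnegative combinations of squares of disjoint sets of independent Gaussians. The trace of the positive part is $s=\mathbb Ea^2\le1/(\rho^2-1)$, and $\mathbb Eb^2=1+s$.

By Jensen's inequality, replacing $b^2$ with an independent $(1+s)g^2$ can only increase $\mathbb E\varphi_+$. Jensen's inequality also gives $\mathbb Ea^3\le s^{3/2}\mathbb E|g|^3=2\sqrt{2/\pi}\,s^{3/2}$. By (4),
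$$\mathbb E\varphi_+\le\frac8{3\pi}\frac{s^{3/2}}{\sqrt{1+s}}\le\frac{8}{3\pi\rho(\rho^2-1)}\le\rho^{-3}.\qquad∎$$

**Lemma 2.** *Let $0<\kappa\le1/20$ and $F_0,\dots,F_N,F'_0,\dots,F'_{N-1}\in\mathcal C$. Suppose that for each $k<N$ there are an orthogonal matrix $O_k$ and a $\kappa$-thin function $\varphi_k$ such that*
$$F_k\le\tfrac12(F_k'+F_k'\circ O_k)\ \text{ everywhere},\qquad F_k'\le F_{k+1}\ \text{ on }\{\varphi_k\le0\}.$$

*(a) If $N\kappa\le1/4$, then $\mathbb EF_0\le2\,\mathbb EF_N$.*

*(b) If $F_N$ is a quadratic form, then $\mathbb EF_0\le e^{5N\kappa}\,\mathbb EF_N$ for every $N$.*

**Proof.** *Step 1: an energy.* For even, locally Lipschitz functions that are homogeneous of degree two, define
$$\mathcal B(h,G)=\mathbb E[\nabla h\cdot\nabla G]-2\,\mathbb E[hG],\qquad\mathcal E(G)=-\tfrac12\mathcal B(G,G).$$
We use Gaussian integration by parts,
$$\mathbb E[\nabla h\cdot\nabla G]=\mathbb E[h(\theta\cdot\nabla G-\Delta G)].\tag{5}$$
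Let $G\in\mathcal C$ and $h\ge0$. Apply (5) to convex mollifications of $G$, drop the Laplacian term, and pass to the limit. Since $\theta\cdot\nabla G=2G$, we obtain
$$\mathcal B(h,G)\le0.\tag{6}$$
In particular, $\mathcal E(G)\ge0$.

Let $G^{(j)}$ be the Hermite component of $G$ of degree $j$. The odd components vanish, and $\mathbb E|\nabla G|^2=\sum_jj\,\mathbb E(G^{(j)})^2$. Hence
$$\mathcal E(G)=(\mathbb EG)^2-\sum_{j\ge4}(j/2-1)\,\mathbb E(G^{(j)})^2\le(\mathbb EG)^2,\tag{7}$$
with equality for quadratic forms. Formula (7) also shows that averaging $G$ with $G\circ O_k$, which preserves the mean, does not decrease $\mathcal E$.

*Step 2: functions supported on a thin set.* Let $h\ge0$ vanish on $\{\varphi\le0\}$, where $\varphi$ is $\kappa$-thin. For $\sigma>0$, put $f=h^2/(\varphi_++\sigma)$. Completing the square gives $\nabla f\cdot\nabla\varphi\le|\nabla h|^2$ almost everywhere. By (5),
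$$\mathbb E|\nabla h|^2\ge\mathbb E[f(2\varphi+2)].$$
Let $\sigma\downarrow0$ and apply the Cauchy–Schwarz inequality. This yields
$$\mathcal B(h,h)\ge2\,\mathbb E\big[h^2\varphi^{-1}\mathbf 1_{\varphi>0}\big]\ge2(\mathbb Eh)^2/\kappa.\tag{8}$$

*Step 3: a sequence of majorants.* Set $G_N=F_N$ and
$$\hat G_k=\max(G_{k+1},F_k'),\qquad G_k=\tfrac12(\hat G_k+\hat G_k\circ O_k),\qquad m_k=\mathbb EG_k .$$
Then $G_k\in\mathcal C$ and $G_k\ge F_k$. The function $h_k=\hat G_k-G_{k+1}$ is nonnegative, vanishes on $\{\varphi_k\le0\}$, and has mean $m_k-m_{k+1}$. Expanding $G_{k+1}=\hat G_k-h_k$ and using (6) and (8),
$$\mathcal E(G_k)\ge\mathcal E(\hat G_k)=\mathcal E(G_{k+1})-\mathcal B(h_k,\hat G_k)+\tfrac12\mathcal B(h_k,h_k)\ge\mathcal E(G_{k+1})+\frac{(m_k-m_{k+1})^2}{\kappa}.$$
Sum over $k$, and use (7) and the Cauchy–Schwarz inequality:
$$(m_0-m_N)^2\le N\kappa\big(m_0^2-\mathcal E(F_N)\big).\tag{9}$$
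Since $\mathcal E(F_N)\ge0$, part (a) follows.

In part (b), $\mathcal E(F_N)=m_N^2$. If $N\kappa\le1/2$, then (9) gives
$$m_0\le\frac{1+N\kappa}{1-N\kappa}\,m_N\le e^{3N\kappa}m_N .$$
Otherwise, apply (a) to consecutive blocks of $\lfloor1/(4\kappa)\rfloor\ge1/(5\kappa)$ stages, the last possibly shorter. There are at most $5N\kappa+1\le7N\kappa$ blocks, and $2^7<e^5$. ∎

### 4.2. Proof of Theorem 2

*Step 1: positive definite weights.* Replace every $\Lambda_k$, $k\le N$, by $\Lambda_k+\sigma I$. This cannot decrease $J^{\rm sdp}$, because each vector $\Lambda_k^{1/2}\eta$ equals $(\Lambda_k+\sigma I)^{1/2}\eta'$ for some $|\eta'|\le|\eta|$.

As $\sigma\downarrow0$, the modified $J^*(\rho\varepsilon)$ tends to the original value. Indeed, a controller with finite guaranteed cost has uniformly bounded inputs, and hence uniformly bounded states. We may therefore assume $\Lambda_k\succ0$ for all $k$. Then $t^*<\infty$ by Theorem 1.

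*Step 2: conjugate value functions.* Take (2) at level $\rho\varepsilon$, and write $V^\circ(\lambda)=\sup_x(2\lambda^Tx-V(x))$. These conjugates are finite, and the definitions give
$$V_k^\circ(\lambda)=\mathcal Q_k^\circ(\lambda,0),\qquad V_0^\circ(\lambda)\ge\lambda^TZ\lambda/J^*(\rho\varepsilon),\tag{10}$$
$$\mathcal Q_k^\circ(M^T\lambda+\Lambda_k^{1/2}\eta)\le V_{k+1}^\circ(\lambda)+|\eta|^2\qquad\text{for }M\in\mathcal M_k(\rho\varepsilon).\tag{11}$$

*Step 3: Gaussian costates.* Appendix A constructs linear functions $\lambda_k,v_k,\eta_k,\nu_k$ of one standard Gaussian vector $\theta$ such that
$$\zeta_k:=v_k+\Lambda_k^{1/2}\eta_k=(\lambda_k,0)+\nu_k,\tag{12}$$
$$\mathbb E|D_k^Tv_k-X_{k+1}^T\lambda_{k+1}|^2\le\varepsilon^2\,\mathbb E|\lambda_{k+1}|^2,\tag{13}$$
$$\mathbb E\lambda_0^TZ\lambda_0=1,\qquad\mathbb E\lambda_N^T\Lambda_N^{-1}\lambda_N+\sum_{k<N}\mathbb E|\eta_k|^2\le t^*.\tag{14}$$
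Moreover, a reflection $O_k$ changes the sign of $\nu_k$ and fixes $\lambda_k,\eta_0,\dots,\eta_{k-1}$. Define
$$F_k=V_k^\circ(\lambda_k)+\sum_{j<k}|\eta_j|^2,\qquad F_k'=\mathcal Q_k^\circ(\zeta_k)+\sum_{j<k}|\eta_j|^2 .$$
These functions belong to $\mathcal C$. By (10), (12) and convexity, $F_k\le\frac12(F_k'+F_k'\circ O_k)$. By (11), $F_k'\le F_{k+1}$ at every $\theta$ for which
$$v_k=M^T\lambda_{k+1}\quad\text{for some }M\in\mathcal M_k(\rho\varepsilon).\tag{15}$$

*Step 4: condition (15) fails only on a thin set.* Fix $k$ and omit the indices of $\lambda_{k+1}$ and $v_k$. Put
$$\hat M=X_{k+1}D_k^\dagger,\quad\hat W=X_{k+1}-\hat MD_k,\quad\Xi=\varepsilon^2I-\hat W\hat W^T,\quad\mu=D_k^T(v-\hat M^T\lambda).$$
Since $\hat WD_k^T=0$, the left side of the inequality in (1) equals
$$\hat W\hat W^T+(M-\hat M)D_kD_k^T(M-\hat M)^T.$$
Thus $\Xi\succeq0$. By the same orthogonality, (13) becomes $\mathbb E|\mu|^2\le\mathbb E\lambda^T\Xi\lambda$.

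Suppose $|\mu|^2\le\rho^2\lambda^T\Xi\lambda$ at some $\theta$. If $\lambda^T\Xi\lambda=0$, then $v=\hat M^T\lambda$ and (15) holds. Otherwise take
$$M=\hat M+\frac{\Xi\lambda\,(v-\hat M^T\lambda)^T}{\lambda^T\Xi\lambda}.$$
Then $M^T\lambda=v$ and $(M-\hat M)D_kD_k^T(M-\hat M)^T\preceq\rho^2\Xi$, so (15) holds again.

Lemma 1, with $f_1=\mu$ and $f_2=\rho\,\Xi^{1/2}\lambda$, now gives a $\rho^{-3}$-thin $\varphi_k$ such that (15) holds on $\{\varphi_k\le0\}$. If $f_2\equiv0$, then (15) holds everywhere and we take $\varphi_k=-\theta_1^2$.

*Step 5: conclusion.* The function $F_N$ is quadratic, with mean at most $t^*$. By (10), (14) and Lemma 2(b),
$$1/J^*(\rho\varepsilon)\le\mathbb EF_0\le e^{5N/\rho^3}t^*.$$
This proves (i).

For (ii), construct the Gaussian vectors from the modified SDP and multiply $\eta_k$ by $e^{-2k/\rho^3}$. Then (12) and (13) hold for the original weights. In the inequality in (14), the term of index $k\le N$ acquires the factor $e^{4k/\rho^3}$.

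Split the horizon into blocks $[k_0,k_1]$ of $\lfloor\rho^3/4\rfloor\ge\rho^3/5$ stages, the last possibly shorter. Apply Lemma 2(a), with the sums in $F_k$ and $F_k'$ starting at $k_0$:
$$\mathbb EV_{k_0}^\circ(\lambda_{k_0})\le2\,\mathbb EV_{k_1}^\circ(\lambda_{k_1})+2\sum_{k_0\le j<k_1}\mathbb E|\eta_j|^2 .$$
After iteration, the term of index $k$ has a coefficient at most $2^{1+5k/\rho^3}\le2e^{4k/\rho^3}$. Hence $1/J^*(\rho\varepsilon)\le2t^*$. ∎

### 4.3. Sample-wise noise bounds

In this subsection only, $\mathcal M_k(\varepsilon)$ is the set of $M$ for which every column of $X_{k+1}-MD_k$ has norm at most $\varepsilon$. Write $\mu=D_k^Tv-X_{k+1}^T\lambda$. As in [5], use one multiplier per sample, replacing the last term of (3) by
$$\sum_{j=1}^l\beta_{kj}(\mu_j^2-\varepsilon^2|\lambda|^2),\qquad\beta_{kj}\ge0.$$
Theorem 1 holds with the same proof.

**Theorem 3.** *For sample-wise bounds and every $\rho\ge3$,*
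$$J^{\rm sdp}(\varepsilon)\le e^{5N/\rho^3}J^*\big(6\rho\sqrt{1+\ln l}\;\varepsilon\big).$$

**Proof.** Put $p=2+2\ln l$ and $\rho'=2+2\rho\sqrt{ep}\le6\rho\sqrt{1+\ln l}$. Repeat Section 4.2 with the value functions at level $\rho'\varepsilon$. Condition (13) becomes $\mathbb E\mu_j^2\le\varepsilon^2\mathbb E|\lambda|^2$ for each $j$, and only Step 4 changes.

Fix $\bar M\in\mathcal M_k(\varepsilon)$, and suppose $\|\mu\|_p\le(\rho'-2)\varepsilon|\lambda|$. If $\lambda=0$, then $v=0$. Otherwise, $M=\bar M+\lambda(v-\bar M^T\lambda)^T/|\lambda|^2$ satisfies $M^T\lambda=v$. Each column of $(M-\bar M)D_k$ has norm at most $(\rho'-1)\varepsilon$. In both cases, (15) holds at level $\rho'\varepsilon$.

If $\varepsilon^2\mathbb E|\lambda|^2=0$, this covers every $\theta$. Otherwise it suffices to show that $\varphi=2(a^2-b^2)$ is $\rho^{-3}$-thin, where
$$a^2=\frac{\|\mu\|_p^2}{(\rho'-2)^2\varepsilon^2\,\mathbb E|\lambda|^2},\qquad b^2=\frac{|\lambda|^2}{\mathbb E|\lambda|^2}.$$
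The Hessian of $\|\mu\|_p^2$ with respect to $\mu$ is at most $2(p-1)\|\mu\|_p^{2-p}\operatorname{diag}(|\mu_j|^{p-2})$. This matrix has trace at most $2pl^{2/p}\le2ep$. Hence $\Delta a^2\le2s$ with $s=1/(4\rho^2)$. It follows that $\Delta\varphi\le-2$ and, by (5) with $h=1$, that $\mathbb Ea^2\le s$.

By Jensen's inequality, the seminorm $a$ is at most $\sqrt s$ on unit vectors, so $|\nabla a|^2\le s$. Applying (7) to $a^2$ gives $\mathbb Ea^4\le3s^2$, and therefore $\mathbb Ea^3\le\sqrt3\,s^{3/2}$.

In a suitable orthonormal basis, $b^2$ is a convex combination of the $\theta_i^2$. Let $\theta^{(i)}$ be $\theta$ with its $i$th coordinate set to zero. Then $a(\theta)^2\le2a(\theta^{(i)})^2+2s\theta_i^2$ and $\mathbb Ea(\theta^{(i)})^3\le\mathbb Ea^3$. By convexity and (4),
$$\mathbb E\varphi_+\le2\max_i\mathbb E\big(2a(\theta^{(i)})^2-(1-2s)\theta_i^2\big)_+\le6s^{3/2}\le\rho^{-3}.\qquad∎$$

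## 5. Limits of linear and of efficient designs

We return to the energy bound (1). The examples below have $l=n+m$ and a rank-one $Z$. They are worst-case constructions: their dimensions grow with $N$, and their data and weights are ill-conditioned.

### 5.1. Encoding games in a data ensemble

A *program* has registers $x^0,\dots,x^T$, with $x^0=1$. The other registers are filled in order, each by one of two operations:

- an *input*, whose value a strategy chooses as a function of the earlier registers;
- a *switch* $x^i=\delta_i\,c_i^Tx$, where $c_i$ is supported on the earlier registers and an adversary chooses $\delta_i$.

The output is $y=c^Tx$. The adversary has *radius* $r$ if it is restricted to $|\delta_i|\le r$. A *signal* is a fixed linear form in the registers.

**Lemma 3.** *Given a program, a number $r\in(0,1/2]$ and a horizon $N\ge\max(2T,1)$, there is an instance with $n=m=T+1$, $l=n+m$ and rank-one $Z$ with the following properties.*

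*(a) If a strategy with inputs in $[-1,1]$ ensures $|y|\le1$ at radius $1$, then $J^*(1)\le2$.*

*(b) If the adversary of radius $r$ can force $|y|\ge\bar y$ against every strategy, then $J^*(2r)\ge\bar y^2$. If it can do so against every linear strategy, then $J^{\rm lin}(2r)\ge\bar y^2$.*

*For rational coefficients and $r$, the instance is rational and computable in time polynomial in $N$ and their bit length.*

**Proof.** Let $b\ge2$ be an integer bounding $|c|$ and all $|c_i|$. Put $\bar b=(2b)^N$ and $\tau=r(2b)^{-2N-4}$. Operation $i$ takes place at stage $k=2i-2$, and all other stages are idle. At the stage of a switch $i$, let
$$C_k=\tau I+e_ic_i^T,\qquad H_k=\tau I+(1-\tau)e_ie_i^T.$$
For all other $k\le N$, let $C_k=H_k=\tau I$. These matrices are invertible, since $c_i^Te_i=0$. The data are
$$X_k=\begin{cases}[C_k^{-1}\ \ 0],&k\text{ even},\\ [0\ \ C_k^{-1}],&k\text{ odd},\end{cases}\qquad U_k=X_{k+1}-X_k .$$
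Take $Z=e_0e_0^T$, $\gamma=1$, $Q(k)=0$, $Q_f=cc^T$ and $R(k)=\tau^{-8}I$. The one exception is the stage of an input $i$, where the $i$th diagonal entry of $R(k)$ is $\tau^2$. Call the input coordinates of weight $\tau^{-8}$ *expensive*.

We work with the noise bound $W_kW_k^T\preceq\varepsilon^2H_k^2$. The change of coordinates $x(k+1)\mapsto H_k^{-1}x(k+1)$ converts it to (1) and preserves all costs. Each $D_k$ is invertible, and the possible successors of $z=(x,u)$ form the set
$$x+u+\varepsilon\varrho_kH_k\mathbb B,\qquad\varrho_k^2=|D_k^{-1}z|^2=|C_kx|^2+|C_{k+1}(x+u)|^2.\tag{16}$$
An *ideal state* holds the registers filled so far, and zeros elsewhere.

*Proof of (a).* By homogeneity, take $x(0)=e_0$. The controller maintains an ideal state $\bar x(k)$, applies the inputs of the strategy, and uses no expensive input. After a switch $i$, it records the number $\delta_ic_i^T\bar x(k)$, $|\delta_i|\le1$, nearest to the observed increment of coordinate $i$. Always $|\bar x(k)|\le\bar b$.

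Let $d_k=|x(k)-\bar x(k)|$, and suppose $d_k\le1$. Then $\varrho_k\le4b\bar b$. At a switch we also have $\varrho_k\le|c_i^T\bar x(k)|+bd_k+4\tau\bar b$. By (16) with $\varepsilon=1$,
$$d_{k+1}\le(1+b)d_k+4\tau\bar b+4\tau b\bar b\le2bd_k+6\tau b\bar b.$$
Induction gives $d_k\le4\tau\bar b^2\le1/(32b)$. The cost is at most $(1+1/32)^2+N\tau^2\le2$.

*Proof of (b).* Evaluate a controller on ideal histories and ignore its expensive inputs. This defines a strategy, which is linear if the controller is linear. Consider any run of this strategy at radius $r$, and let $u^{\rm e}$ be the expensive part of the input at some stage.

The next ideal state differs from $x+u$ by $-u^{\rm e}$, plus $\delta_i(c_i^Tx)e_i$ at a switch. On ideal states $\varrho_k\ge\tau$, and at a switch also $\varrho_k\ge|c_i^Tx|$. If $|u^{\rm e}|\le\tau^3$, the difference multiplied by $H_k^{-1}$ therefore has norm at most $\tau^2+r\varrho_k\le2r\varrho_k$.

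By (16), a system consistent at level $2r$ reproduces the run exactly until the first stage with $|u^{\rm e}|>\tau^3$. If there is such a stage, the cost exceeds $\tau^{-2}$. If there is none, the cost is at least $y^2$. Finally, the zero strategy shows that $\bar y\le b\bar b\le1/\tau$. ∎

The next lemma makes an adversary of small radius almost as strong as one of radius $1$.

**Lemma 4.** *Let $a\ge2$ and $1/r\ge2$ be integers, and put $L=a/r$. From any signal $w$, fewer than $2L^3$ new switches produce a signal $sw$, where $s$ depends only on the new $\delta$'s. At radius $1$ we have $|s|\le1$. Setting all the new $\delta$'s to $\pm r$ gives $s=\pm\chi$, where $1-2/a\le\chi\le1$.*

**Proof.** Let $h^t_{\pm L}=\pm w$, and let $h_j^0=0$ for $|j|<L$. For $|j|<L$ and $0\le t<L^2$, one switch computes
$$h_j^{t+1}=\tfrac12(h_{j+1}^t+h_{j-1}^t)+\tfrac12\delta_{j,t}(h_{j+1}^t-h_{j-1}^t).$$
The output is $h_0^{L^2}$. At radius $1$ every update is a convex combination, so $|s|\le1$.

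For $\delta\equiv r$, consider the walk from $0$ with steps $\pm1$ of mean $r$, absorbed at $\pm L$. Then $s$ is the probability of absorption at $L$ by time $L^2$, minus the corresponding probability for $-L$. The latter is at most $((1-r)/(1+r))^L\le e^{-2a}$. The mean absorption time is at most $L/r=L^2/a$, so the walk survives with probability at most $1/a$. Thus $s\ge1-1/a-2e^{-2a}\ge1-2/a$. The case $\delta\equiv-r$ is symmetric. ∎

Write $\operatorname{amp}(w)$ for a fresh copy of this construction, and put
$$\operatorname{sel}(w,w')=\tfrac12\big(w+w'+\operatorname{amp}(w-w')\big).$$
At radius $1$, this is a convex combination of $w$ and $w'$. At radius $r$, the adversary can give either argument the weight $(1+\chi)/2$.

### 5.2. The loss of linear controllers

**Theorem 4.** *There is an absolute constant $c>0$ such that, for all $\rho\ge3$ and $N\ge1$, some instance satisfies*
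$$J^*(1)\le2,\qquad J^{\rm lin}(1/\rho)\ge\tfrac12e^{cN/\rho^3}.$$

**Proof.** Take $r=1/\lceil2\rho\rceil$ and $a=16$, so that $\chi\ge7/8$. One round maps a signal $y$ to a signal $y^+$. It computes $w_1=\operatorname{amp}(y)$ and $w_2=\operatorname{amp}(y)$, reads an input $u$, and then computes
$$g_1=\operatorname{amp}(w_1+w_2)-u,\qquad g_2=\operatorname{amp}(w_1-w_2)+u,\qquad y^+=\tfrac12\big(y+\operatorname{sel}(g_1,g_2)\big).$$
A round needs at most $20L^3\le2\cdot10^6\rho^3$ stages. Chain $p=\lfloor N/(2\cdot10^6\rho^3)\rfloor$ rounds, starting from $y=1$.

*Radius $1$.* For $y=1$, choose $u=(|w_1+w_2|-|w_1-w_2|)/2\in[-1,1]$. Both $g_1$ and $g_2$ lie between $-3$ and $\max(|w_1|,|w_2|)\le1$, so $|y^+|\le1$. Scaling this strategy by $y$ gives $|y^+|\le|y|$ in every round.

*Radius $r$.* Fix a linear strategy and the outcomes of the earlier rounds, with $y>0$. Consider the four choices $w_i=\sigma_i\chi y$, $\sigma_i=\pm1$. The registers of the $i$th amplifier depend only on $\sigma_i$. Hence $u$ is a function of $\sigma_1$ plus a function of $\sigma_2$, and the four values of $\sigma_1\sigma_2u$ sum to zero. The adversary takes signs with $\sigma_1\sigma_2u\le0$.

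It can then make one of $g_1,g_2$ equal to $2\chi^2y+|u|$, while the other equals $-|u|$. Selecting the first gives
$$y^+\ge\tfrac12\big(1+(1+\chi)\chi^2\big)y\ge1.2\,y .$$
Lemma 3 yields $J^*(1)\le2$ and $J^{\rm lin}(1/\rho)\ge J^{\rm lin}(2r)\ge1.44^p$. The claim follows with $c=10^{-7}$. ∎

### 5.3. Computational complexity

**Theorem 5.** *Fix rational $\alpha,\omega\ge0$ with $3\alpha+\omega<1$. For rational instances with $l=n+m$ and rank-one $Z$, it is PSPACE-hard to distinguish*
$$J^*(1)\le2\qquad\text{from}\qquad J^*(N^{-\alpha})>2\exp(N^\omega).\tag{17}$$

**Proof.** Consider a 3-CNF formula whose variables $\sigma_1,\dots,\sigma_q\in\{\pm1\}$ are set in order, each either by a prover or by a fair public coin. It is PSPACE-hard to distinguish the following cases:

- (A) under every prover strategy, the formula holds with probability at most $1/2$;
- (B) some prover strategy satisfies the formula for all outcomes of the coins.

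This is the theorem IP = PSPACE with public coins and perfect completeness [16], with the verifier's final computation encoded by additional prover variables. After padding, there are also exactly $q$ clauses.

Take $r=1/(2N^\alpha)$ and $a=40q^2$, with $N$ to be chosen below. One round acts on a signal $y$ as follows.

1. For $i=1,\dots,q$: read an input $u_i$ if $i$ is a coin variable, and in either case compute $w_i=\operatorname{amp}(y)$.
2. For each coin variable, compute $w_i'=\operatorname{amp}(w_i-u_i)$.
3. Represent the literals by $(y\pm w_i)/2$. Combine the three literals of each clause by two selectors, and let $\tilde f$ be the average over the clauses.
4. Output
$$y^+=y+\frac1{3q}\Big[\tilde f-\Big(1-\frac1{2q}\Big)y+\sum_{i\text{ coin}}(w_i'-y)\Big].\tag{18}$$

*Case (A), radius $1$.* By scaling, take $y=1$. Let $f_q(w)$ be the average over the clauses of the largest literal value. Define $f_{i-1}(w_{<i})$ from the two numbers $f_i(w_{<i},\pm1)$, as their maximum for a prover variable and their mean for a coin variable. These functions are convex on the cube and take values in $[0,1]$. In case (A), $f_0\le1-1/(2q)$.

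At a coin variable, the strategy chooses
$$u_i=\tfrac12\big(f_i(w_{<i},1)-f_i(w_{<i},-1)\big).$$
Convexity gives $f_i\le f_{i-1}+w_iu_i$ at coin variables, and $f_i\le f_{i-1}$ at the others. Therefore
$$\tilde f\le f_q(w)\le1-\frac1{2q}+\sum_{i\text{ coin}}w_iu_i .$$
Since $|w_i|,|u_i|\le1$, we also have $w_i'\le|w_i-u_i|\le1-w_iu_i$. The bracket in (18) thus lies in $[-4q,0]$, and $|y^+|\le|y|$.

*Case (B), radius $r$.* Let $y>0$ and fix any strategy. The adversary sets $w_i=\sigma_i\chi y$. At a coin variable it chooses the sign with $\sigma_iu_i\le0$, and at a prover variable it follows the winning prover. It can then obtain $w_i'\ge\chi^2y$ for every coin variable.

Every clause has a true literal, and all literal signals are nonnegative. Selecting true literals gives $\tilde f\ge((1+\chi)/2)^3y\ge\chi^3y$. The bracket in (18) is therefore at least
$$\Big(\frac1{2q}-(3+2q)(1-\chi)\Big)y\ge\frac y{4q},$$
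so $y^+\ge(1+1/(12q^2))y$.

*Size.* Chain $12q^2(N^\omega+1)$ rounds, starting from $y=1$. In case (B), the final output satisfies $y^2\ge\exp(N^\omega+1)$. Each round has $O(qL^3)=O(q^7N^{3\alpha})$ operations, so $T=O(q^9N^{3\alpha+\omega})$.

Since $3\alpha+\omega<1$, there is an $N$ polynomial in $q$ for which $N\ge2T$ and both $N^\alpha$ and $N^\omega$ are integers. All coefficients have polynomial bit length. Lemma 3 maps cases (A) and (B) to the two alternatives in (17). ∎

**Remark 2.** If $\alpha>0$ and $3\alpha+\omega>1$, Problem 1 decides (17) for all large $N$. By Theorems 1 and 2, it suffices to compare $J^{\rm sdp}(N^{-\alpha})$ with $2\exp(N^\omega)$. The transition is therefore at $3\alpha+\omega=1$. For a constant cost factor, it is at $\alpha=1/3$.

The obstruction also concerns the controllers themselves. A *digital controller* of size $s$ reads fixed-point roundings of the past states and returns a fixed-point input, using Boolean circuits. Its word length and total circuit size are at most $s$.

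**Corollary 1.** *Let $\alpha,\omega$ be as in Theorem 5. Suppose that every rational instance with $l=n+m$ and $J^*(1)\le2$ has a digital controller, of size polynomial in the length of the instance, that guarantees cost at most $2\exp(N^\omega)$ at level $N^{-\alpha}$. Then $\mathrm{PSPACE}=\Sigma_2^p$.*

**Proof.** Take an instance from the proof of Theorem 5. Given a digital controller and one sign for each amplifier, the ideal run with the corresponding values $\delta=\pm r$ can be computed in polynomial time. Accept the run if $|u^{\rm e}|\le\tau^3$ at every stage and $y^2\le2\exp(N^\omega)$.

In case (A), the assumed controller is accepted for all signs. This follows from the proof of Lemma 3(b), because $\tau^{-2}>2\exp(N^\omega)$. In case (B), every controller is rejected for some signs. Hence case (A) is characterized by a $\Sigma_2^p$ predicate. ∎

## 6. Conclusion

For full-rank LTV ensembles with an energy bound on the equation errors, one SDP certifies nearly everything that any controller could guarantee, up to a factor of order $N^{1/3}$ in the noise level. The full trade-off between noise level and cost is governed by $N/\rho^3$. In the worst case, linear controllers cannot improve this order, and improving it by a power of $N$ is PSPACE-hard.

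The constants have not been optimized, and the lower bounds leave room for better results in fixed dimension or for well-conditioned instances. Errors in the recorded states, which couple the consistent sets of neighboring stages, are not covered by the converse. Output feedback also remains open.

## Appendix A: The dual of Problem 1

Problem 1 is strictly feasible. To see this, start from a small $Y_N\succ0$ and proceed backward. Given $Y_{k+1}\succ0$, the right side of (3) is positive definite for small $\beta_k>0$, because $D_k$ has full row rank. A small $S_k\succ0$ then satisfies (3) strictly. Finally, choose a small $t>0$.

If $t^*<\infty$, Slater's theorem therefore gives a dual solution of value $t^*$. Let $\Gamma_0,\Pi,\Sigma_k\succeq0$ be the multipliers of the initial, terminal and stage constraints. Regard $\Sigma_k$ as the covariance of a centered Gaussian vector $(\lambda,v,\eta)$, with expectation $\mathbb E_k$. Put $\Gamma_{k+1}=\mathbb E_k\lambda\lambda^T$ and $\zeta=v+\Lambda_k^{1/2}\eta$. The Lagrangian is
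$$\begin{aligned}\mathcal L={}&t+\operatorname{tr}\Gamma_0(Y_0-tZ)+\operatorname{tr}\Pi\big(I-\Lambda_N^{1/2}Y_N\Lambda_N^{1/2}\big)\\&+\sum_{k<N}\mathbb E_k\Big[\lambda^TY_{k+1}\lambda+|\eta|^2-\zeta^TS_k\zeta+\beta_k\big(|D_k^Tv-X_{k+1}^T\lambda|^2-\varepsilon^2|\lambda|^2\big)\Big].\end{aligned}$$
Boundedness from above in $t$, $S_k$ and $Y_N$ gives
$$\operatorname{tr}\Gamma_0Z=1,\qquad\mathbb E_k\zeta\zeta^T\succeq\operatorname{diag}(\Gamma_k,0),\qquad\Lambda_N^{1/2}\Pi\Lambda_N^{1/2}\succeq\Gamma_N .$$
Boundedness in $\beta_k$ gives (13) under $\mathbb E_k$. With one multiplier per sample, it gives one such inequality per sample. The dual value is $t^*=\operatorname{tr}\Pi+\sum_k\mathbb E_k|\eta|^2$. For $\Lambda_N\succ0$ we have $\operatorname{tr}\Pi\ge\operatorname{tr}\Lambda_N^{-1}\Gamma_N$, which gives (14).

It remains to place all stages on one Gaussian space. Generate $\lambda_0$ with covariance $\Gamma_0$. Given $\lambda_k$, use a new block of coordinates of $\theta$ to generate $\nu_k$ with covariance $\mathbb E_k\zeta\zeta^T-\operatorname{diag}(\Gamma_k,0)$. Then $\zeta_k=(\lambda_k,0)+\nu_k$ has the law of $\zeta$ under $\Sigma_k$. With another new block, generate $(\lambda_{k+1},v_k,\eta_k)$ from the conditional law of $(\lambda,v,\eta)$ given $\zeta=\zeta_k$.

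Gaussian conditioning is linear, so all these vectors are linear in $\theta$, and $(\lambda_{k+1},v_k,\eta_k)$ has covariance $\Sigma_k$. Identity (12) holds almost surely, and hence everywhere by linearity. The reflection $O_k$ changes the sign of the block that generates $\nu_k$.

## References

[1] S. Vahedi Noori, M. Babazadeh, A data-ensemble-based approach for sample-efficient LQ control of linear time-varying systems, arXiv:2506.23716 (2025).

[2] C. De Persis, P. Tesi, Formulas for data-driven control: Stabilization, optimality, and robustness, IEEE Transactions on Automatic Control 65 (3) (2020).

[3] H. J. van Waarde, J. Eising, H. L. Trentelman, M. K. Camlibel, Data informativity: A new perspective on data-driven analysis and control, IEEE Transactions on Automatic Control 65 (11) (2020).

[4] H. J. van Waarde, M. K. Camlibel, M. Mesbahi, From noisy data to feedback controllers: Nonconservative design via a matrix S-lemma, IEEE Transactions on Automatic Control 67 (1) (2022).

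[5] A. Bisoffi, C. De Persis, P. Tesi, Trade-offs in learning controllers from noisy data, Systems & Control Letters 154 (2021).

[6] H. Huang, M. K. Camlibel, H. J. van Waarde, A new noise model for data-driven control: Generalized Frobenius norm bounds, arXiv:2606.28557 (2026).

[7] B. Nortmann, T. Mylvaganam, Direct data-driven control of linear time-varying systems, IEEE Transactions on Automatic Control 68 (8) (2023).

[8] Y. Xie, J. Berberich, F. Allgöwer, Adaptive data-driven min-max MPC for linear time-varying systems, arXiv:2603.06536 (2026).

[9] A. Ben-Tal, A. Nemirovski, C. Roos, Robust solutions of uncertain quadratic and conic-quadratic problems, SIAM Journal on Optimization 13 (2) (2002).

[10] S. M. Rump, Conservatism of the circle criterion: Solution of a problem posed by A. Megretski, IEEE Transactions on Automatic Control 46 (10) (2001).

[11] F. Blanchini, A. Megretski, Robust state feedback control of LTV systems: Nonlinear is better than linear, IEEE Transactions on Automatic Control 44 (4) (1999).

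[12] M. Fu, The real structured singular value is hardly approximable, IEEE Transactions on Automatic Control 42 (9) (1997).

[13] M. Paterson, Y. Peres, M. Thorup, P. Winkler, U. Zwick, Maximum overhang, American Mathematical Monthly 116 (9) (2009).

[14] M. Braverman, S. Garg, O. Zamir, Tight space complexity of the coin problem, in: IEEE Symposium on Foundations of Computer Science, 2021.

[15] C. H. Papadimitriou, Games against nature, Journal of Computer and System Sciences 31 (2) (1985).

[16] A. Shamir, IP = PSPACE, Journal of the ACM 39 (4) (1992); A. Shen, IP = PSPACE: Simplified proof, same issue.

[17] G. Shafer, V. Vovk, Probability and Finance: It's Only a Game!, Wiley, 2001.
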